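# Learning Kronecker Preconditioners from the Observed Variance of Gradients: Sharp Limits on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gradient methods build a preconditioner from second moments of gradients, per coordinate in Adam and MaxVA and per tensor mode in Shampoo. We determine how good such a preconditioner can be. Consider a strongly convex quadratic with exact gradients whose condition number is at most $\kappa$ under some unknown Kronecker preconditioner. Allow a number of queries polynomial in $\kappa$ and in the logarithms of the dimension and of the ordinary condition number. For sufficiently large square matrices of parameters, the best condition number that can be guaranteed is $\Theta(\kappa^3)$ if the output must be a Kronecker product, and $\Theta(\kappa^2)$ if it is unrestricted. A short sum of Kronecker products attains the second bound. For tensors of any order $k$ in which no mode is longer than the product of the others, a single Kronecker product attains $O(\kappa^3)$ at a cost also polynomial in $k$, whereas uniformly averaged statistics can give $\kappa^{k+1}$. Both algorithms weight their probes toward the largest and the smallest observed gradient variance.

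## 1 Introduction

Adaptive methods such as Adam [1] divide each coordinate of the update by an estimate of the size of its gradient. A common justification is that gradient variance reflects curvature. Zhu et al. [2] make this argument on a diagonal quadratic model and propose MaxVA, which selects its averaging weights to maximize the estimated variance. Their convergence theorem does not measure the quality of the resulting preconditioner. Their argument raises two questions: how much curvature can be learned from observed gradients, and does weighting the observations toward large variance help?

For a diagonal preconditioner on a quadratic, essentially everything can be learned. Jambulapati et al. [3] compute a nearly optimal one with a number of matrix-vector products that is polynomial in the optimal condition number and polylogarithmic in the dimension. Network parameters, however, are matrices and tensors, and methods such as K-FAC [4], Shampoo [5] and PSGD [6] use Kronecker products. For a square matrix, two gradients contain as many numbers as both Kronecker factors, so one might expect the same answer.

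In this work, we show that the answer is different. Suppose a quadratic has condition number at most $\kappa$ under some Kronecker preconditioner. Suppose also that the aspect ratio is bounded, and allow a number of exact gradients that is polynomial in $\kappa$, in the tensor order, and in the logarithms of the dimension and of the ordinary condition number. Then:

1. For matrices, we can learn a sum of Kronecker products with condition number $O(\kappa^2)$. In sufficiently high dimension no algorithm does better, whatever the form of its output.
2. For matrices in sufficiently high dimension, every algorithm that outputs one Kronecker product has worst-case condition number $\Omega(\kappa^3)$. This includes Shampoo with any data-dependent averaging weights.
3. For tensors of every order, we can learn one Kronecker product with condition number $O(\kappa^3)$.

Thus the best way to compete with the optimal Kronecker product is to leave the Kronecker family. The upper bounds rest on a fact about Gaussian tensors. A few samples may reveal very little about the covariance of one mode, but in a precise sense they can fail on only one mode at a time.

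## 2 Preliminary and Definitions

Let $\theta\in\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_k}$ with $k\ge2$, and let $d=\prod_i n_i$. The objective is
$$f(\theta)=\tfrac12\langle\theta,H\theta\rangle-\langle b,\theta\rangle,\qquad H\succ0.$$
A query returns $f$ and $\nabla f$ exactly. Since $\nabla f(x)-\nabla f(0)=Hx$, we regard a query as a product of $H$ with a *probe* $x$. Algorithms may be adaptive and randomized. They use real arithmetic, and only queries are counted. For $k=2$ the parameters form an $m\times n$ matrix, and $(A\otimes B)X=AXB$ for symmetric $A,B$.

For $S\succ0$, let $\operatorname{cond}(H,S)$ be the ratio of the extreme eigenvalues of $S^{-1/2}HS^{-1/2}$, and let $\operatorname{cond}(H)=\operatorname{cond}(H,I)$. This quantity is symmetric, invariant under a common congruence, and multiplicative over Kronecker products. It does not increase when both forms are restricted to a subspace, and $\operatorname{cond}(H,S)\le\operatorname{cond}(H,P)\operatorname{cond}(P,S)$.

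For $\kappa,K\ge2$, the class $\mathcal H(\kappa,K)$ consists of all $H$ such that
$$\operatorname{cond}(H)\le K\quad\text{and}\quad\operatorname{cond}(H,P)\le\kappa\ \text{ for some }P=A_1\otimes\cdots\otimes A_k,\ A_i\succ0.$$
The algorithm knows $\kappa$ and $K$, but not $P$. The *aspect ratio* is $r=\max\{1,\max_i n_i^2/d\}$, which is $\max\{m/n,n/m\}$ for matrices. We write $\mathrm{poly}$ for a quantity bounded by $(k\kappa\log(dK))^{C}$ with an absolute constant $C$.

The $i$-th *marginal* $M_{(i)}$ of an operator $M$ is its partial trace over all other modes. If $X\sim\mathcal N(0,M)$ is flattened into an $n_i\times(d/n_i)$ matrix, then $M_{(i)}=\mathbb E XX^\top$. The *empirical marginal* is the average of $XX^\top$ over $N$ independent samples. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $Y_+$ for the positive part of a symmetric matrix.

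## 3 Maximizing the Variance Observed by the Probes

**Motivation.** Isotropic probes estimate the marginals of $H$ and $H^2$, and these can miss the directions that determine the condition number. Let all $n_i=n$, and put $\alpha(1)=\frac12$, $\alpha(2)=-\frac12$ and $\alpha(i)=0$ otherwise. Let $P$ be diagonal with entries $\kappa^{\alpha(i_1)+\cdots+\alpha(i_k)}$. Let $H$ be diagonal, equal to $\kappa^{1/2}$ where at most one index lies in $\{1,2\}$, to $\kappa^{k/2+1}$ at $(1,\dots,1)$, and to $P$ elsewhere.

Then $P\preceq H\preceq\kappa P$ and $\operatorname{cond}(H)=\kappa^{k+1}$. In each slice, a fraction at least $(1-2/n)^{k-1}$ of the entries equals $\kappa^{1/2}$. As $n\to\infty$, the condition numbers of all marginals of $H$ and $H^2$ therefore tend to $1$. A Kronecker product of fixed powers of these marginals leaves the condition number at $(1+o(1))\kappa^{k+1}$.

**Probes of Extreme Variance.** Let $p$ be the least even integer with $p\ge\max\{2,\log d\}$. For the currently preconditioned Hessian $G$, define
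$$M^\pm=\frac{G^{\pm p}}{\operatorname{tr}G^{\pm p}},\qquad\Phi(G)=\frac1p\left(\log\operatorname{tr}G^p+\log\operatorname{tr}G^{-p}\right).\tag{1}$$
Among probe covariances of trace one, $M^+$ maximizes the gradient variance $\mathbb E\|Gx\|^2$ up to a constant factor. The covariance $M^-$ emphasizes the flattest directions instead. Our algorithms enlarge the preconditioner where $M^+$ has more mass than $M^-$, which decreases $\Phi$.

**Warm Start.** Isotropic probes suffice to locate each factor separately.

**Lemma 1.** *For $H\in\mathcal H(\kappa,K)$, using $r\cdot\mathrm{poly}$ queries, one can find with probability at least $0.99$ matrices $C_i\succ0$ such that $\operatorname{cond}(A_i,C_i)\le2\kappa$ for all $i$.*

After a congruence by $\bigotimes_iC_i^{-1/2}$ and a rescaling of the factors, we may assume
$$I\preceq A_i\preceq\chi I,\qquad\chi:=2\kappa.\tag{2}$$

**A Running Average of Staircases.** For matrices, the Frobenius error of the empirical column marginal is controlled by the Frobenius norm of the true *row* marginal, and conversely. Algorithm 1 therefore removes heavy rows and columns in stages. At each stage it learns only as many directions as it can estimate reliably.

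> **Algorithm 1** (matrices, after the warm start)
>
> Set $J=\lceil\log_4d\rceil$, $\Lambda=1+2\chi(J+1)$, $\eta=1/(40p\Lambda^3)$ and $S=I$. Repeat $\mathrm{poly}$ times:
>
> 1. Let $G=S^{-1/2}HS^{-1/2}$ and $\Sigma^\pm=S^{-1/2}M^\pm S^{-1/2}$. Let $X^\pm\sim\mathcal N(0,\Sigma^\pm)$ be independent.
> 2. Set $Q_0=I$ and $R_0=I$. For $j=0,\dots,J-1$, draw $N$ fresh samples of $Q_j(X^++X^-)R_j/\sqrt2$. Obtain the projector $Q_{j+1}$ from $Q_j$ by removing the eigenvectors of the empirical row marginal whose eigenvalues exceed $4^{-j}/32$. Obtain $R_{j+1}$ likewise from the column marginal.
> 3. Draw $N$ fresh samples of $X^\pm$. For $j=0,\dots,J$, subtract the empirical row marginal of $Q_jX^-R_j$ from that of $Q_jX^+R_j$. Let $E_j$ be $\chi$ times the projector onto the eigenvectors with the largest positive eigenvalues, taking at most $64\cdot4^j$ of them. Define $F_j$ likewise from the column marginals.
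> 4. Update $S\leftarrow(1-\eta)S+\eta\big(I+\sum_{j=0}^J(E_j\otimes R_j+Q_j\otimes F_j)\big)$.

**A Single Kronecker Product.** Algorithm 2 uses the same probes, but moves only by Kronecker congruences. We apply it to the first two modes, then to the first three, and so on.

> **Algorithm 2** (any order)
>
> Input: $G$, and estimates $C_i$ of its factors with $\operatorname{cond}(A_i,C_i)\le\chi$. Repeat $\mathrm{poly}$ times:
>
> 1. Draw $N$ samples from each of $\mathcal N(0,M^\pm)$. Let $\hat\Delta_i$ be the $i$-th empirical marginal for $M^+$ minus that for $M^-$. Let $\Pi_i$ project onto the positive eigenspace of $\hat\Delta_i$.
> 2. Scale $C_i$ to have least eigenvalue $1$. Set $Z_i=\log C_i+(\log\chi)\Pi_i$ and $Z=\sum_iZ_i$, with $Z_i$ acting on mode $i$.
> 3. Update $G\leftarrow e^{-\eta Z/2}Ge^{-\eta Z/2}$ and $C_i\leftarrow e^{-\eta Z_i/2}C_ie^{-\eta Z_i/2}$.

**Implementation Notes.** The operator $G$ is never formed. Samples are produced by applying polynomials in $G$ to standard Gaussian tensors, and the proofs account for this approximation. The sample sizes are $\mathrm{poly}$. The step size of Algorithm 2 is given in Appendix C.

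**Convergence Analysis.** The following guarantees include the warm start. They are proved in Appendices A–C.

**Theorem 1.** *Let $k=2$ and $H\in\mathcal H(\kappa,K)$. Using $r\cdot\mathrm{poly}$ queries, one can compute a sum $S$ of $\mathrm{poly}$ Kronecker products such that, with probability at least $0.9$,*
$$\operatorname{cond}(H,S)\le12e^5\kappa^2.$$
*On this event, preconditioned conjugate gradients reduce $f-\min f$ by any factor $\varepsilon\le1/2$ with $O(\kappa\log(1/\varepsilon))$ further queries.*

**Theorem 2.** *Let $k\ge2$ and $H\in\mathcal H(\kappa,K)$. Using $r\cdot\mathrm{poly}$ queries, one can compute $S=S_1\otimes\cdots\otimes S_k\succ0$ such that, with probability at least $0.9$,*
$$\operatorname{cond}(H,S)\le4e^7\kappa^3.$$

The exponent in Theorem 2 does not depend on $k$ because of the next inequality. Each of its $k$ summands can be close to $1$, but not simultaneously.

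**Lemma 2.** *Let $M\succ0$ satisfy $\operatorname{tr}M\le1$, and let $\hat M_{(i)}$ be the empirical marginals of $N$ samples from $\mathcal N(0,M)$. For all dimensions $n_1,\dots,n_k$,*
$$\sum_{i=1}^k\tfrac12\,\mathbb E\big\|\hat M_{(i)}-M_{(i)}\big\|_1\le1+3kN^{-1/3}.$$

## 4 Lower Bounds on Synthetic Problems

We use two families of random Hessians, both analyzed in Appendix D. The linear term $b$ is arbitrary, fixed and known. Probabilities are over both $H$ and the algorithm.

### 4.1 Curvature Hidden in One Column

Let $I\preceq U\preceq\kappa^2I$ be an $m\times m$ matrix. Let $H$ act as $U$ on the first column and as $\kappa I$ on every other column. Then
$$U^{1/2}\otimes I\preceq H\preceq\kappa\,U^{1/2}\otimes I,\tag{3}$$
but a query reveals only one product with $U$.

**Theorem 3.** *Let $\kappa\ge18$, $T\ge1$ and $m\ge(\kappa T)^5$. There is a distribution on $\mathcal H(\kappa,\kappa^2)$ for $m\times n$ matrices under which every algorithm that makes $T$ queries and outputs an operator $S\succ0$ has $\operatorname{cond}(H,S)\ge\kappa^2/e$ with probability at least $0.9$.*

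The embedding (3) also constrains methods that never form a preconditioner. Randomized first-order methods need $\Omega(\sqrt K\log(1/\varepsilon))$ queries to reach a sufficiently small relative error $\varepsilon$ on quadratics of large condition number $K$ [7, 8]. This holds already in a dimension polynomial in that bound [8]. Taking $K=\kappa^2$ shows that the coefficient $\kappa$ of $\log(1/\varepsilon)$ in Theorem 1 is optimal as $\varepsilon\to0$.

### 4.2 A Tower of Hidden Subspaces

The second family alternates stiff row subspaces with flat column subspaces. Each is hidden in a space much larger than the preceding one. A Kronecker correction that helps one level harms the next.

**Theorem 4.** *Let $\kappa\ge18$, let $T,L\ge1$ be integers, and let $m,n\ge(\kappa T)^{5\cdot9^L}$. There is a distribution on $\mathcal H(\kappa,\kappa^3)$ for $m\times n$ matrices under which every algorithm that makes $T$ queries and outputs $S=\hat A\otimes\hat B$ with $\hat A,\hat B\succ0$ has, with probability at least $0.9$,*
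$$\operatorname{cond}(H,S)\ge e^{-1}\lfloor\kappa/9\rfloor^{3-6/L}.$$

For $L=\lceil\log\kappa\rceil$ the bound is at least $e^{-7}\lfloor\kappa/9\rfloor^3$. So for each fixed $\kappa\ge18$ and all large $n\times n$ matrices, Theorems 1 and 2 are optimal up to absolute constants, even among algorithms that make $n^{c(\kappa)}$ queries for some $c(\kappa)>0$. Tensoring $H$ with an identity extends Theorem 4 to shapes $m\times n\times n_3\times\cdots\times n_k$, with $Tn_3\cdots n_k$ replacing $T$ in the condition on $m,n$.

## 5 Related Work

Weighting observations toward maximal variance is the idea of MaxVA [2]. We apply it to the probe distribution, and our upper bounds are not statements about the MaxVA update itself.

The closest theoretical work is [3]. It finds nearly optimal diagonal preconditioners with $\tilde O(\kappa^{1.5})$ products, treats nonnegative combinations of an explicit matrix dictionary, and proves that Jacobi scaling can square the optimal condition number. Our use of a smoothed extreme eigenvalue follows the matrix multiplicative weights approach taken there. Our warm start combines a homotopy of the kind used there with Hutchinson's estimator [9]. Kunstner et al. [10] compete with the best diagonal preconditioner on smooth strongly convex functions, up to a factor $O(\sqrt d)$.

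Van Loan and Pitsianis [11] find the nearest Kronecker product in Frobenius norm, which is a different objective. Doğan, Ergür and Tsigaridas [12] show that optimal preconditioning over structured groups is geodesically convex. Theorem 4 exhibits an obstruction that comes from information rather than from convexity. Franks et al. [13] estimate covariances that are exactly Kronecker products, while Lemma 2 allows arbitrary covariances. SOAP [14] leaves the Kronecker family in practice. Our results give a reason to do so, but do not analyze that method.

Splitting a random matrix into a row part and a column part is familiar from noncommutative Khintchine inequalities [15]. Inequality (7) below is the operator form of weak monotonicity of quantum entropy, due to Lin, Kim and Hsieh [16]. Conditioning on adaptive queries by rotation invariance is a standard device for matrix-vector lower bounds [17].

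## 6 Conclusion

For quadratics on large matrices of bounded aspect ratio, and under the query budget above, learning the geometry from gradients squares the optimal Kronecker condition number in the worst case. Requiring a Kronecker output cubes it.

Our results concern exact gradients of quadratics, and the degree of the polynomial set-up cost is large and not optimized. For $k\ge3$ we have not determined the best exponent for unrestricted outputs, or the best Kronecker exponent when all modes have equal length.

## Appendix A. Basic Estimates and the Warm Start

Call an event *likely* if, conditionally on the past, its failure probability can be made at most any $\delta$ by multiplying sample sizes by a polynomial in $1/\delta$. Each algorithm relies on $\mathrm{poly}$ likely events, and their number does not depend on the sample sizes. By a union bound, we may assume that all of them occur.

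For centered jointly Gaussian vectors $u=U\xi$ and $v=V\xi$, with $\xi$ standard Gaussian,
$$\operatorname{Var}\langle u,v\rangle\le2\|U^\top V\|_F^2=2\operatorname{tr}(\operatorname{Cov}u\,\operatorname{Cov}v).\tag{4}$$
Summing (4) over pairs of columns of a centered Gaussian matrix $X$ gives, for independent copies $X_l$,
$$\mathbb E\Big\|\frac1N\sum_{l=1}^NX_l^\top X_l-\mathbb EX^\top X\Big\|_F^2\le\frac2N\|\mathbb EXX^\top\|_F^2.\tag{5}$$
The same bound holds with rows and columns exchanged.

**Lemma 3.** *Let $G\succ0$ have extreme eigenvalues $\lambda_{\min},\lambda_{\max}$, and let $Z$ be symmetric.*

*(a) $\log\operatorname{cond}(G)\le\Phi(G)\le\log\operatorname{cond}(G)+2$.*

*(b) $\langle G,M^+\rangle\ge\lambda_{\max}/e$, $\langle G,M^-\rangle\le e\lambda_{\min}$, and $\langle\log G,M^+-M^-\rangle\ge\log\operatorname{cond}(G)-2$.*

*(c) $\Phi(e^{-Z/2}Ge^{-Z/2})-\Phi(G)\le\min\{2\|Z\|,\ -\langle Z,M^+-M^-\rangle+p\|Z\|^2\}$.*

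*Proof.* Part (a) follows from $d^{1/p}\le e$. Hölder's inequality gives
$$\langle G,M^-\rangle\le d^{1/p}(\operatorname{tr}G^{-p})^{-1/p}\le e\lambda_{\min},$$
and likewise $\langle G^{-1},M^+\rangle\le e/\lambda_{\max}$. The rest of (b) follows from Jensen's inequality.

For (c), put $G_t=e^{-tZ/2}Ge^{-tZ/2}$ and $h(t)=\operatorname{tr}G_t^p$. Then
$$h'=-p\operatorname{tr}(ZG_t^p),\qquad h''=p\sum_{j=0}^{p-1}\operatorname{tr}(ZG_t^jZG_t^{p-j}).$$
In an eigenbasis of $G_t$, the weighted AM–GM inequality bounds each summand by $\operatorname{tr}(Z^2G_t^p)\le\|Z\|^2h$. So $\frac1p\log h$ has first derivative at most $\|Z\|$ and second derivative at most $p\|Z\|^2$. Apply the same argument to $G^{-1}$ and $-Z$, and add. ∎

**Sampling.** Suppose we know a bound $\bar K\ge\operatorname{cond}(G)$, and let $0<\gamma<1$. One Rayleigh quotient $t$ locates the spectrum in $[t/\bar K,t\bar K]$. A Neumann series of degree $O(\bar K^2\log(p/\gamma))$ then approximates $G^{-1}$ with relative error $\gamma/(100p)$ on every eigenvalue. Taking powers gives polynomials $q_\pm(G)$ within relative error $\gamma/100$ of $G^{\pm p/2}$.

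The variable $\|q_\pm(G)\xi\|^2$ has mean $\operatorname{tr}q_\pm(G)^2$ and variance at most twice its squared mean. Averaging therefore estimates the normalizing constants. It is thus likely that we obtain samplers for exactly Gaussian laws whose covariances satisfy
$$(1-\gamma)M^\pm\preceq\tilde M^\pm\preceq M^\pm,\qquad\text{and hence}\qquad\|\tilde M^\pm-M^\pm\|_1\le\gamma.\tag{6}$$
The cost is polynomial in $\bar K$, $p$ and $1/\gamma$. Both algorithms use these samplers.

**Proof of Lemma 1.** We first show how to learn one factor when the other is roughly known.

Suppose $H'$ acts on $\mathbb R^a\otimes\mathbb R^{a'}$ with $a\le2ra'$, and $A\otimes B\preceq H'\preceq\kappa A\otimes B$. Suppose also that $\operatorname{cond}(A)\le\kappa K$ and that we know $D$ with $\operatorname{cond}(B,D)\le2\kappa$. After a congruence we may assume $D=I$. Put $W=H'_{(1)}/a'$ and $\bar b=\operatorname{tr}B/a'$. Then
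$$\bar bA\preceq W\preceq\kappa\bar bA,\qquad H'\preceq2\kappa^2W\otimes I.$$
Since $\operatorname{cond}(H')\le2\kappa^3K$, one Rayleigh quotient gives a multiple $C$ of the identity with $W\preceq C\preceq(2\kappa^3K)^2W$.

Given any $C\succeq W$, let $G$ be the congruence of $H'$ by $C^{-1/2}\otimes I$, so that $\|G\|\le2\kappa^2$. Estimate $C^{-1/2}WC^{-1/2}$ by the symmetric part $\hat W$ of
$$\frac1{Na'}\sum_{l=1}^N(G\xi_l)\xi_l^\top,$$
where the $\xi_l$ are standard Gaussian matrices.

For a unit vector $u$, the scalar $u^\top\hat Wu$ is a Gaussian quadratic form whose matrix $\Xi$ has rank at most $Na'$ and norm at most $2\kappa^2/(Na')$. The Hanson–Wright inequality [18] bounds the probability of a deviation $t$ by $2\exp(-c\min\{t^2/\|\Xi\|_F^2,\,t/\|\Xi\|\})$. For $t=1/16$ this is at most $2\exp(-c'Na'/\kappa^4)$. A union bound over a $\frac14$-net of size $9^a$ shows that $N=O(\kappa^4(r+\log(1/\delta)))$ gives operator-norm error at most $1/8$ with probability $1-\delta$.

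The update $C'=C^{1/2}(\hat W+I/8)C^{1/2}$ then satisfies $W\preceq C'\preceq W+C/4$. After $O(\log(\kappa K))$ updates we have $W\preceq C\preceq2W$, so $\operatorname{cond}(A,C)\le2\kappa$.

Now fix $i$, flatten along mode $i$, and write $P=A_i\otimes B$. Every leading rectangular corner inherits the Kronecker bound, with principal submatrices as factors. These have condition number at most $\operatorname{cond}(P)\le\kappa K$.

Let $s=\min\{n_i,d/n_i\}$. The column factor of size $1$ is trivially known up to scale. From the column factor of size $a'$, learn the row factor of size $\min\{2a',s\}$, and from that the column factor of the same size. After $O(\log d)$ rounds the column factor of size $s$ is known. From it, learn $A_i$, using $n_i\le rs$. Each round restores the bound $2\kappa$, so errors do not accumulate. ∎

## Appendix B. Proof of Theorem 1

Assume (2), and write $P=A\otimes B$. Every iterate satisfies $I\preceq S\preceq\Lambda I$, so $\operatorname{cond}(G)\le\Lambda\kappa\chi^2$ and sampling costs $\mathrm{poly}$. Take $\gamma=1/(32\Lambda^2)$ in (6). The sampled matrices satisfy $\mathbb E\|X^\pm\|_F^2\le1$. We analyze one iteration, and set $Q_{J+1}=R_{J+1}=0$.

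**Step 1: the projectors.** Let $X=(X^++X^-)/\sqrt2$. It is likely that, for $0\le j\le J$:

- (i) both marginals of $Q_jXR_j$ have Frobenius norm at most $2^{-j}$;
- (ii) $Q_j-Q_{j+1}$ and $R_j-R_{j+1}$ have rank at most $64\cdot4^j$.

For $j=0$, (i) follows from the trace bound. Suppose (i) holds for some $j<J$. By (4) and (5), it is likely that both empirical marginals have trace at most $2$ and Frobenius error at most $2^{-j}/4$. At most $64\cdot4^j$ of their eigenvalues then exceed $4^{-j}/32$, which gives (ii).

What remains of each empirical marginal has Frobenius norm at most $(2\cdot4^{-j}/32)^{1/2}=2^{-j}/4$. So the true row marginal, compressed to the range of $Q_{j+1}$, has Frobenius norm at most $2^{-j}/2$. Replacing $R_j$ by $R_{j+1}$ only decreases this marginal in the semidefinite order. The same holds for columns, which proves (i) for $j+1$. Finally, (ii) holds for $j=J$ because $d\le4^J$.

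**Step 2: staircases can be learned.** Let $\mathcal V$ be the set of operators
$$V=\sum_{j=0}^J(E_j\otimes R_j+Q_j\otimes F_j)$$
with $0\preceq E_j\preceq\chi Q_j$, $0\preceq F_j\preceq\chi R_j$, and $\operatorname{rank}E_j,\operatorname{rank}F_j\le64\cdot4^j$. Then $\|E_j\|_F,\|F_j\|_F\le8\chi2^j$.

The quadratic form of $E_j\otimes R_j$ at $X^\pm$ is the inner product of $E_j$ with $(Q_jX^\pm R_j)(Q_jX^\pm R_j)^\top$, and similarly for $F_j$. The marginals of $Q_jX^\pm R_j$ are at most twice those in (i). By (5), each of their fresh empirical estimates has expected Frobenius error at most $2^{1-j}\sqrt{2/N}$.

The factors $2^j$ cancel. Hence the empirical estimate of $\mathbb E\langle X^+,VX^+\rangle-\mathbb E\langle X^-,VX^-\rangle$ has an error whose supremum over $\mathcal V$ has expectation $O(\chi(J+1)/\sqrt N)$. For $N=\mathrm{poly}$, it is likely that this supremum is at most $1/(16\Lambda)$. The approximation (6) adds at most $2\Lambda\gamma=1/(16\Lambda)$.

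Line 3 of the algorithm maximizes the empirical estimate over $\mathcal V$. Its choice $\hat V$ therefore satisfies
$$\langle\hat V,\Sigma^+-\Sigma^-\rangle\ge\max_{V\in\mathcal V}\langle V,\Sigma^+-\Sigma^-\rangle-\frac1{4\Lambda}.$$

**Step 3: some staircase loses only one factor $\chi$.** Let $\Theta_j$ be the orthogonal projector onto $A^{-1/2}\operatorname{range}(Q_j)$. Define
$$A^{(j)}=A^{1/2}\Theta_jA^{1/2},\qquad E_j^*=A^{(j)}-A^{(j+1)}.$$
The matrix $A^{(j)}$ has the same range as $Q_j$ and is at most $A\preceq\chi I$. Thus $0\preceq E_j^*\preceq A^{(j)}\preceq\chi Q_j$. Also $\operatorname{rank}E_j^*=\operatorname{rank}(Q_j-Q_{j+1})$ and $\sum_jE_j^*=A$. Define $B^{(j)}$ and $F_j^*$ in the same way from $B$ and $R_j$, and let $V^*\in\mathcal V$ be the resulting operator.

Split $A\otimes B=\sum_{i,j}E_i^*\otimes F_j^*$ according to whether $i\le j$. This gives
$$P\preceq\sum_j\big(E_j^*\otimes B^{(j)}+A^{(j)}\otimes F_j^*\big)\preceq\chi V^*.$$
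In the other direction, $V^*\preceq A\otimes I+I\otimes B\preceq2P$. Since $I\preceq P$, the operator $S^*=I+V^*$ satisfies $P/\chi\preceq S^*\preceq3P$. Therefore $\operatorname{cond}(H,S^*)\le3\kappa\chi$.

**Step 4: descent.** Suppose $\operatorname{cond}(G)\ge6e^2\kappa\chi$. Since $\langle H,\Sigma^\pm\rangle=\langle G,M^\pm\rangle$, Lemma 3(b) gives
$$\frac{\langle S^*,\Sigma^+\rangle}{\langle S^*,\Sigma^-\rangle}\ge\frac{\operatorname{cond}(G)}{3e^2\kappa\chi}\ge2.$$
Also $\langle S^*,\Sigma^+\rangle\ge\operatorname{tr}\Sigma^+\ge1/\Lambda$. By Step 2,
$$\langle I+\hat V,\Sigma^+-\Sigma^-\rangle\ge\frac1{4\Lambda}.$$

Put $W=S^{-1/2}(I+\hat V)S^{-1/2}-I$. Then $\|W\|\le\Lambda$ and $\langle W,M^+-M^-\rangle\ge1/(4\Lambda)$. The new preconditioner is $S^{1/2}e^ZS^{1/2}$ with $Z=\log(I+\eta W)$, so the new $G$ has the spectrum of $e^{-Z/2}Ge^{-Z/2}$. Since $\|Z\|\le2\eta\Lambda$ and $\|Z-\eta W\|\le\eta^2\Lambda^2$, Lemma 3(c) bounds the change in $\Phi$ by
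$$-\frac\eta{4\Lambda}+2\eta^2\Lambda^2+4p\eta^2\Lambda^2\le-\frac\eta{8\Lambda}.$$

Thus $\Phi$ decreases by at least $\eta/(8\Lambda)$ whenever it exceeds $\log(6e^2\kappa\chi)+2$. In any other iteration it increases by at most $4\eta\Lambda\le1$. Initially $\Phi\le\log(\kappa\chi^2)+2$. After $\mathrm{poly}$ iterations, $\Phi\le\log(6e^2\kappa\chi)+3$, which gives $\operatorname{cond}(H,S)\le12e^5\kappa^2$.

The last claim of the theorem is the standard $O(\sqrt{\operatorname{cond}(H,S)}\log(1/\varepsilon))$ bound for conjugate gradients. Applying $S^{-1}$ requires no queries. ∎

## Appendix C. Proofs of Theorem 2 and Lemma 2

**Proof of Theorem 2.** Put $\bar K=e^7\kappa^3\chi^3$. We first show that Algorithm 2, started with $\operatorname{cond}(G)\le\bar K$, reaches $\operatorname{cond}(G)\le e^7\kappa\chi^2$.

In the analysis, apply each congruence to the unknown $A_i$ as well. This preserves $\operatorname{cond}(G,P)\le\kappa$ and $\operatorname{cond}(A_i,C_i)\le\chi$. We maintain the invariant $\Phi(G)\le\log\bar K+2$. It implies $\operatorname{cond}(C_i)\le e^2\chi\kappa\bar K$, and so
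$$\|Z\|\le z:=k\log(e^2\chi^2\kappa\bar K).$$
It also makes sampling cost $\mathrm{poly}$. Set $\eta=1/(2pz^2)$.

Let $\Delta_i=M^+_{(i)}-M^-_{(i)}$, which has trace zero. The logarithm is operator monotone. Hence the spectrum of $\log G-\log P$ lies in an interval of length $\log\kappa$, and that of $\log A_i-\log C_i$ lies in an interval of length $\log\chi$. Since $\log P=\sum_i\log A_i$, Lemma 3(b) gives
$$\sum_i\langle\log C_i,\Delta_i\rangle+\log\chi\sum_i\operatorname{tr}(\Delta_i)_+\ge\log\operatorname{cond}(G)-\log\kappa-2.$$

Next we bound the loss from using the empirical projectors. Let $\tilde\Delta_i=\mathbb E\hat\Delta_i$. Then
$$\sum_i\langle\Pi_i,\tilde\Delta_i\rangle\ge\Psi:=\sum_i\Big(\operatorname{tr}(\hat\Delta_i)_+-\operatorname{tr}(\hat\Delta_i-\tilde\Delta_i)_+\Big).$$
The function $Y\mapsto\operatorname{tr}Y_+$ is convex, and $\mathbb E\operatorname{tr}Y_+=\frac12\mathbb E\|Y\|_1$ when $\mathbb EY=0$. Jensen's inequality and Lemma 2, applied to both $\tilde M^+$ and $\tilde M^-$, give
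$$\mathbb E\Psi\ge\sum_i\operatorname{tr}(\tilde\Delta_i)_+-2-6kN^{-1/3}.$$

Replacing one sample $X$ by $X'$ changes $\Psi$ by at most $2k(\|X\|_F^2+\|X'\|_F^2)/N$. The Efron–Stein inequality therefore gives $\operatorname{Var}\Psi=O(k^2/N)$. By (6), $\|\tilde\Delta_i-\Delta_i\|_1\le2\gamma$. With $N$ and $1/\gamma$ of size $\mathrm{poly}$, it is thus likely that
$$\sum_i\langle\Pi_i,\Delta_i\rangle\ge\sum_i\operatorname{tr}(\Delta_i)_+-2-\frac1{\log\chi}.$$

Combining the two estimates,
$$\langle Z,M^+-M^-\rangle\ge\log\operatorname{cond}(G)-\log(\kappa\chi^2)-3.$$
If $\Phi>\log(\kappa\chi^2)+6$, the right side exceeds $1$, and Lemma 3(c) shows that $\Phi$ decreases by at least $\eta-p\eta^2z^2=\eta/2$. Otherwise $\Phi$ increases by at most $2\eta z\le1$. The invariant is preserved, and after $\mathrm{poly}$ iterations $\Phi\le\log(\kappa\chi^2)+7$.

It remains to arrange the starting condition. Assume (2), and let $H^{[j]}$ be the restriction of $H$ to tensors whose last $k-j$ indices equal $1$. With $P^{[j]}=A_1\otimes\cdots\otimes A_j$, we have $\operatorname{cond}(H^{[j]},P^{[j]})\le\kappa$. In particular $\operatorname{cond}(H^{[1]})\le\kappa\chi$.

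If a Kronecker product $S^{[j]}$ satisfies $\operatorname{cond}(H^{[j]},S^{[j]})\le e^7\kappa\chi^2$, then
$$\operatorname{cond}(H^{[j+1]},S^{[j]}\otimes I)\le\kappa\cdot\operatorname{cond}(P^{[j]},S^{[j]})\cdot\chi\le\bar K.$$
Run Algorithm 2 in the coordinates defined by $S^{[j]}\otimes I$, transporting the warm-start estimates $C_i$ to those coordinates. This produces $S^{[j+1]}$ with the same guarantee. Induction and $\chi=2\kappa$ complete the proof. ∎

**Proof of Lemma 2.** By homogeneity, assume $\operatorname{tr}M=1$. Let $M_{(-i)}$ be the partial trace of $M$ over mode $i$ alone, and put
$$\Gamma_i=M_{(i)}^{-1}\otimes M_{(-i)}.$$
For $\tau>0$, let $O_i$ be the spectral projector of $\Gamma_i$ onto $(\tau,\infty)$.

*One mode.* Fix $i$, and flatten $X\sim\mathcal N(0,M)$ in an eigenbasis of $\rho=M_{(i)}$, with eigenvalues $\rho_1\ge\rho_2\ge\cdots$. Let $x_a$ be the rows of $X$, with covariances $W_a$. Then $\sum_aW_a=\sigma:=M_{(-i)}$.

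Let $D_a$ be the spectral projector of $\sigma$ onto $[0,\tau\rho_a]$. The matrix $Y=O_iX$ has rows $(I-D_a)x_a$. The projectors $D_a$ are nested, so
$$(XX^\top-YY^\top)_{aa'}=\langle D_ax_a,x_{a'}\rangle\qquad(a\le a').$$
Write the centered empirical average of $XX^\top-YY^\top$ as $U+U^\top$ with $U$ upper triangular. By (4),
$$\mathbb E\|\rho^{-1/2}U\|_F^2\le\frac2N\sum_{a,a'}\frac{\operatorname{tr}(D_aW_aD_aW_{a'})}{\rho_a}=\frac2N\sum_a\frac{\operatorname{tr}(W_aD_a\sigma D_a)}{\rho_a}\le\frac{2\tau}N.$$
Also $\|U\|_1\le\|\rho^{1/2}\|_F\|\rho^{-1/2}U\|_F$ and $\|\rho^{1/2}\|_F=1$. The centered empirical average of $YY^\top$ has expected trace norm at most $2\mathbb E\|Y\|_F^2=2\langle M,O_i\rangle$. Hence
$$\tfrac12\mathbb E\|\hat M_{(i)}-M_{(i)}\|_1\le\langle M,O_i\rangle+\sqrt{2\tau/N}.$$

*Two modes.* For $i\ne j$, the inequality of Lin, Kim and Hsieh [16] gives
$$\|\Gamma_j^{1/2}\Gamma_i^{1/2}\|\le1.\tag{7}$$
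We include a proof. Index the remaining modes jointly by $c$, and factor
$$\Gamma_j^{1/2}\Gamma_i^{1/2}=EF,\qquad E=M_{(-j)}^{1/2}M_{(i)}^{-1/2},\quad F=M_{(j)}^{-1/2}M_{(-i)}^{1/2}.$$
The blocks $E_{cc'}$ act only on mode $i$, and the blocks $F_{cc'}$ act only on mode $j$, so they commute. Taking partial traces gives $\sum_{c,c'}E_{cc'}^\top E_{cc'}=I$ and $\sum_{c,c'}F_{cc'}F_{cc'}^\top=I$. By Cauchy–Schwarz,
$$\langle x,EFy\rangle=\sum_{c,c',c''}\langle F_{c'c''}^\top x_c,\,E_{cc'}y_{c''}\rangle\le\|x\|\|y\|,$$
which proves (7).

Since $\|\Gamma_i^{-1/2}O_i\|\le\tau^{-1/2}$, inequality (7) yields $\|O_jO_i\|\le1/\tau$. The norm of $\sum_iO_i$ equals that of the block Gram matrix $(O_iO_j)_{i,j}$, so it is at most $1+(k-1)/\tau$. Summing the one-mode bounds gives $1+k/\tau+k\sqrt{2\tau/N}$. Take $\tau=N^{1/3}$. ∎

## Appendix D. Proofs of the Lower Bounds

Let $y$ and $x$ be unit eigenvectors of $H$ with eigenvalues $\lambda$ and $\mu$. The largest eigenvalue of $S^{-1}H$ is at least $\lambda\langle y,S^{-1}y\rangle$, and the smallest is at most $\mu/\langle x,Sx\rangle$. Jensen's inequality gives
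$$\log\operatorname{cond}(H,S)\ge\log\frac\lambda\mu+\langle x,(\log S)x\rangle-\langle y,(\log S)y\rangle.\tag{8}$$

**Lemma 4.** *Let $\Pi$ be a uniformly random projector of rank $s\le D/2$ on $\mathbb R^D$. Suppose an algorithm computes $q\le s/2$ adaptive products with $\Pi$ and outputs a symmetric $Z$ with $\|Z\|\le1$. Then*
$$\mathbb E\Big|\frac{\operatorname{tr}(Z\Pi)}s-\frac{\operatorname{tr}Z}D\Big|\le\frac{4q}s+\frac2{\sqrt D}.$$

*Proof.* Fix the internal randomness. Let $\mathcal K$ be the span of the queries and the answers. It is invariant under $\Pi$, it has dimension at most $2q$, and $\Pi$ has rank at most $q$ on it.

Given the transcript, the restriction $\Pi'$ of $\Pi$ to $\mathcal K^\perp$ is a uniformly random projector of its rank $s'$. This follows by induction. A new query reduces to its component $x\in\mathcal K^\perp$. Given the answer $\Pi'x$, the law of $\Pi'$ remains invariant under all orthogonal maps of $\mathcal K^\perp$ that fix $x$ and that answer.

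Let $Z'$ be the compression of $Z$ to $\mathcal K^\perp$, whose dimension is $D'\ge D/2$. Replacing $\operatorname{tr}(Z\Pi)/s$ by $\operatorname{tr}(Z'\Pi')/s'$ costs at most $2q/s$. Replacing $\operatorname{tr}Z/D$ by $\operatorname{tr}Z'/D'$ costs at most $4q/D\le2q/s$.

Finally, $\operatorname{tr}(Z'\Pi')/s'$ is an average of terms $u^\top Z'u$ in which each $u$ is uniform on the unit sphere of $\mathcal K^\perp$. Each term has mean $\operatorname{tr}Z'/D'$ and variance at most $2/D'\le4/D$. ∎

**Proof of Theorem 3.** In (3), take $U=I+(\kappa^2-1)\Pi$, with $\Pi$ uniformly random of rank $s=\lfloor m/2\rfloor$. If $\operatorname{cond}(S)>\kappa^4$, then $\operatorname{cond}(H,S)>\kappa^2$, and we set $Z=0$. Otherwise scale $S$ to have least eigenvalue $1$, and let $Z$ be the compression of $\log S$ to the first column. Then $\|Z\|\le4\log\kappa$.

Average (8) over orthonormal bases of the range and the kernel of $\Pi$. In both cases we obtain
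$$\log\operatorname{cond}(H,S)\ge2\log\kappa-2\Big|\frac{\operatorname{tr}(Z\Pi)}s-\frac{\operatorname{tr}Z}m\Big|.$$
By Lemma 4, the subtracted term has expectation at most $8\log\kappa\,(12T/m+2/\sqrt m)\le0.1$. Markov's inequality completes the proof. ∎

**Proof of Theorem 4.**

*Construction.* Let $a=\lfloor\kappa/9\rfloor\ge2$, $u=480a$ and $W_0=\mathbb R$. For $1\le j\le2L$, define
$$w_{j-1}=\dim W_{j-1},\qquad D_j=au^2Tw_{j-1}^2,\qquad W_j=\mathbb R^{D_j}\otimes W_{j-1}.$$
Then $w_j=(au^2T)^{(3^j-1)/2}$ and $au^2T\le\kappa^5T$, so $\sum_jw_j\le\min\{m,n\}$.

Identify $\mathbb R^m$ with the direct sum of the $W_j$ with $j$ odd, and $\mathbb R^n$ with the direct sum of those with $j$ even. Leftover dimensions go into padding spaces $W_{2L+1}$ and $W_{2L+2}$.

For $1\le j\le2L$, draw independent uniformly random projectors $\Pi_j$ of rank $D_j/a$ on $\mathbb R^{D_j}$. Define block-diagonal factors by
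$$A|_{W_j}=I+(a-1)\Pi_j\otimes I\quad(j\text{ odd}),\qquad B^{-1}|_{W_j}=I+(a-1)\Pi_j\otimes I\quad(j\text{ even}).$$
They equal the identity on $W_0$ and on the padding. On every block, the normalized trace of $A$ or of $B^{-1}$ is at most $2$.

Put $P=A\otimes B$. On the block with row space $W_i$ and column space $W_j$, set
$$H_0=A\otimes I\quad(i>j),\qquad H_0=a\,I\otimes B\quad(i<j).$$
Then $P\preceq H_0\preceq aP$, and the eigenvalues of $H_0$ are $1$ and $a$.

Let $\Omega_j=w_j^{-1/2}\sum_le_l\otimes e_l\in W_j\otimes W_j$. For $1\le j\le2L$, define
$$Y_j=\operatorname{range}(\Pi_j)\otimes\Omega_{j-1}\subset W_j\otimes W_{j-1},$$
transposed when $j$ is even. These subspaces lie in distinct blocks. The operator $H_0$ equals $a$ on $Y_j$ for odd $j$, and equals $1$ on $Y_j$ for even $j$. Obtain $H$ by changing these eigenvalues to $a^2$ and $1/a$, respectively. Then $\operatorname{cond}(H)=a^3$.

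*A good Kronecker preconditioner exists.* Let $E_+$ and $E_-$ project onto the sums of the odd and of the even $Y_j$. Both marginals of $\Omega_j\Omega_j^\top$ equal $I/w_j$. The bounds on the normalized traces therefore give
$$\|E_+P^{-1}E_+\|\le2/a,\qquad\|E_-PE_-\|\le2/a.$$
Equivalently, $E_+\preceq(2/a)P$ and $E_-\preceq(2/a)P^{-1}$. Hence
$$H\preceq H_0+a^2E_+\preceq3aP,\qquad H^{-1}\preceq H_0^{-1}+aE_-\preceq3P^{-1},$$
so $\operatorname{cond}(H,P)\le9a\le\kappa$.

*The projectors stay hidden.* The operator $H$ depends on $\Pi_j$ only on blocks that pair $W_j$ with some $W_i$, $i<j$. Condition on all the other projectors. One query to $H$ can then be simulated by
$$w_{j-1}\sum_{i<j}w_i\le2w_{j-1}^2$$
products with $\Pi_j$. These products also determine the projection of the query onto $Y_j$. Lemma 4 applies with $q=2Tw_{j-1}^2$ and $s=u^2Tw_{j-1}^2$, and its bound is at most $8/u^2+2/u\le4/u$.

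*No Kronecker output helps all levels.* If $\operatorname{cond}(S)>a^6$, then $\operatorname{cond}(H,S)>a^3$, and we set all $Z_j$ below to zero. Otherwise scale $\hat A$ and $\hat B$ to have least eigenvalue $1$. Their logarithms then have spectra in $[0,6\log a]$.

Compress $\log\hat A$ (for odd $j$) or $\log\hat B$ (for even $j$) to $W_j$, and let $\ell_j$ be the normalized trace of this compression. For $j\ge1$, let $Z_j$ be its normalized partial trace over $W_{j-1}$, and put
$$\epsilon_j=\frac{\operatorname{tr}(Z_j\Pi_j)}{D_j/a}-\frac{\operatorname{tr}Z_j}{D_j}.$$
By Lemma 4, $\mathbb E|\epsilon_j|\le24(\log a)/u\le1/20$. With probability at least $0.9$, we therefore have $\frac1L\sum_{j=1}^{2L}|\epsilon_j|\le1$.

Suppose this event holds and $\operatorname{cond}(S)\le a^6$. Since $\log S=\log\hat A\otimes I+I\otimes\log\hat B$, the average of $\langle y,(\log S)y\rangle$ over an orthonormal basis of $Y_j$ is $\ell_{j-1}+\ell_j+\epsilon_j$. For each odd $j<2L$, average (8) over $y\in Y_j$ and $x\in Y_{j+1}$:
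$$\log\operatorname{cond}(H,S)\ge3\log a+\ell_{j+1}-\ell_{j-1}+\epsilon_{j+1}-\epsilon_j.$$
Now average these $L$ inequalities. The terms $\ell_{j+1}-\ell_{j-1}$ telescope to $\ell_{2L}-\ell_0\ge-6\log a$, so
$$\log\operatorname{cond}(H,S)\ge\Big(3-\frac6L\Big)\log a-1.\qquad∎$$
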